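# A LOWER BOUND FOR PEELING AND JITTERING IN PRIM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polonik and Wang showed that the peeling+jittering version of PRIM approximates a stationary box at the rate $(d^4/n)^{1/3}$, up to a logarithmic factor. We prove that, apart from logarithms, this rate cannot be improved in the worst case when jittering always makes the best available swap. For large $n$, every dimension $d$ between a constant and $n/\log^2n$, and every peeling fraction $\alpha\le c/d$, we construct a distribution with bounded responses that satisfies their assumptions with uniform constants. With probability bounded away from zero, the outcome lies at distance at least $c\min\{1,(d^4/(n\log^4n))^{1/3}\}$ from every stationary box. In particular, no such tuning is uniformly consistent in this range once $d\ge n^{1/4}\log n$. The main construction makes the algorithm carry out order $d$ majority votes on its own noise, and thereby overfit a single boundary strip.

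*AMS 2020 subject classifications.* Primary 62G20, 62G05.

*Key words and phrases.* Adaptive data analysis, bump hunting, lower bounds, overfitting, peeling+jittering.

## 1 Introduction

The Patient Rule Induction Method (PRIM) of Friedman and Fisher (1999) searches for a box on which a response has a large average. It repeatedly peels a fraction $\alpha$ of the data off one facet of the current box, until a fraction $\beta_0$ remains. Polonik and Wang (2010) added a local search called jittering, and analyzed the resulting box $\widehat B$ in growing dimension.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. Here $X$ has distribution $F$ with continuous density $f$ on $[0,1]^d$, and $m(x)=E[Y\mid X=x]$. Let $\mathcal N(\beta_0)$ be the class of stationary boxes of mass $\beta_0$ (see Section 3), and put
$$\Delta(\widehat B)=\inf_{B^*\in\mathcal N(\beta_0)}F(\widehat B\,\triangle\,B^*).$$
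For bounded $Y$, Theorem 5.2 of Polonik and Wang states that, under their assumptions (A1)–(A6),
$$\Delta(\widehat B)=O_P(d\alpha)\quad\text{if}\quad \big(\tfrac dn\log(dn)\big)^{1/3}=o(\alpha)\ \text{ and }\ d\alpha\to0. \tag{1.1}$$
Their infimum is over a subclass of $\mathcal N(\beta_0)$, so lower bounds for $\Delta$ apply to their loss too.

The resulting rate contains the factor $d^{4/3}$. One power of $d$ counts the facets. The remaining $d^{1/3}$ comes from a uniform bound. The average over a fixed strip is accurate to $(n\alpha)^{-1/2}$, whereas the bound over all strips is of order $(d/(n\alpha))^{1/2}$, up to logarithms. As the algorithm looks only one strip ahead, one might expect this loss to be an artifact of the proof. It is not. We show the following.

*Fix $\beta_0\in(0,1)$, and let jittering make the best swap at each step. For large $n$, $d_0\le d\le n/\log^2n$ and $\alpha\le c/d$, there is a distribution with $|Y|\le1$, satisfying (A1)–(A6) with constants depending only on $\beta_0$, under which*
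$$P\Big(\Delta(\widehat B)\ge c\min\Big\{1,\Big(\frac{d^4}{n\log^4n}\Big)^{1/3}\Big\}\Big)\ge c. \tag{1.2}$$

For this algorithm, and in this range of $d$ and $\alpha$, our results show that

- neither the exponent of $n$ nor that of $d$ in the rate of Polonik and Wang can be improved;
- the critical dimension for uniform consistency is $n^{1/4}$, up to logarithmic factors;
- if $d\ge\log^2n$ and $\alpha\ge(nd)^{-1/3}\log^2n$, the error can be as large as a constant times $\min\{1,\,d\alpha+(d^3/(n\alpha))^{1/2}\}$, with no logarithmic loss.

These are worst-case statements. The distributions depend on $n$, $d$ and $\alpha$, and only the first box is considered, not the covering step.

Very large and very small $\alpha$ are handled by a simple example. In between, we build a counting device into the regression function. During peeling, each of order $d$ facets crosses a number of noisy cells, and a partner facet counts how many of them have a positive sum. During jittering, exactly those facets with a positive majority move back and recover their cells. All cells lie in one strip at a further facet. That strip now looks too good to be removed, and it keeps order $d$ other facets from reaching their stationary positions.

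Overfitting by a majority vote is a known idea in adaptive data analysis (Blum and Hardt, 2015; see also Dwork et al., 2015). The way one coordinate blocks many others is modelled on the chain functions of Carmon et al. (2020). The results closest in spirit concern gradient descent in nonsmooth stochastic convex optimization. Following Amir et al. (2021) and Schliserman et al. (2024), Livni (2024) showed that it can generalize as badly as the worst empirical risk minimizer. There the random loss can be designed so that the iterate encodes the sample. PRIM only compares sums of a bounded scalar response over strips, and a different construction is needed. We know of no published lower bound matching (1.1).

Section 2 specifies the algorithm. Section 3 states the assumptions and introduces a family of models whose stationary boxes can be computed. The lower bounds are stated and proved in Section 4. Two empirical process estimates are deferred to Section 5.

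## 2 The PRIM algorithm

**Peeling.** Start from $[0,1]^d$. If the current box holds $N$ observations, put $q=\lceil\alpha N\rceil$. The *inner strip* at a facet consists of the $q$ observations in the box that are closest to this facet. A peeling step removes the inner strip with the smallest sum of responses. This is repeated as long as $N\ge\beta_0n$. Any $\alpha<1/n$ acts like $\alpha=1/n$.

**Jittering.** Now $N$ and $q$ remain fixed. The *outer strip* at a facet consists of the first $q$ observations gained when the facet moves outward, provided there are that many. A *swap* adds an outer strip, and then removes an inner strip of the enlarged box at a different facet. Each step makes the swap that increases the sum of the responses in the box the most. When no swap increases it, the current box is the outcome $\widehat B$.

Polonik and Wang leave the order of the swaps open. Taking the best one is the analogue of the peeling rule. Ties may be broken arbitrarily, and a moved facet may be placed anywhere between the two relevant observations. We identify a strip with the slab swept by its facet.

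## 3 Stationary boxes

For $B=\prod_j[a_j,b_j]$, let $F_j(t,B)$ and $I_j(t,B)$ be the integrals of $f$ and $mf$ over $\{x_j=t,\ x_l\in[a_l,b_l]\text{ for }l\ne j\}$. Put $ave_j=I_j/F_j$. The *averages* of the two facets in direction $j$ are $ave_j(a_j,B)$ and $ave_j(b_j,B)$.

Let $\Psi(B)$ be the largest difference between the average of a facet not on the boundary of the cube and the average of a different facet. Then
$$\mathcal N(\beta)=\{B:F(B)=\beta,\ \Psi(B)\le0\}.$$
Write $\rho_\infty$ for the largest distance between corresponding endpoints of two boxes. Call $B$ *large* if $F(B)\ge\beta_0^2/2$.

**Assumptions.** The class $\mathcal P_d=\mathcal P_d(c_0,C_0)$ consists of the distributions with $\mathcal N(\beta_0)\neq\emptyset$ and the following properties.

**(A1)** If $|\beta-\beta_0|\le c_0$, each member of $\mathcal N(\beta_0)$ is within $\rho_\infty$-distance $C_0|\beta-\beta_0|/d$ of $\mathcal N(\beta)$.

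**(A2)** $c_0\le F_j(t,B)\le C_0$ for all $j,t$ and all large $B$.

**(A3)** $|Y|\le1$.

**(A4)** All two-dimensional marginal densities of $X$ are at most $C_0$.

**(A5)** $ave_j(\cdot,B)$ is $C_0$-Lipschitz on $[0,1]$ for all $j$ and all large $B$.

**(A6)** If $|F(B)-\beta_0|\le c_0$ and $\Psi(B)>0$, then $\Psi(B)\ge c_0\inf_{B^*\in\mathcal N(F(B))}\rho_\infty(B,B^*)$.

**Discussion of the assumptions.** These conditions imply those of Polonik and Wang, who also allow unbounded responses and breakpoints in (A5). Their normalization $m\ge0$ is obtained by adding $1$ to $Y$, which changes nothing else.

Put $L=\log n$. From now on,
$$n\ge n_0,\qquad d_0\le d\le n/L^2,\qquad 1/n\le\alpha\le c_*/d. \tag{3.1}$$
The constants $n_0,d_0$ are large, and $c_*$ is small. All constants depend only on $\beta_0$, and $o(\cdot)$ terms are uniform as $n\to\infty$.

### 3.1 A family of models

Define
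$$h=-\log(1-\alpha),\qquad T(B)=-\log F(B),\qquad u=h\Big\lceil\frac{\log(1/\beta_0)}{100\,dh}\Big\rceil,\qquad w=400u.$$
Thus $u\asymp1/d$, and $h/u$ is as small as we wish. The interval $\mathcal W=[99du,101du]$ contains a fixed neighborhood of $\log(1/\beta_0)$. Boxes with $T(B)\le101du$ are large. Put $D=(3w,1-w)$ and $B_a=\prod_j[a_j,1]$. We call $a_j$ the *depth* of the $j$-th lower facet.

**The design.** Let $\varphi(t)=e^{-t}+8e^{-1}(t-\frac12)_+$ and $r(t)=2(t-w)_+/(1-w)^2$. Let $\theta(t)$ equal $e^{-t}$ on $[0,w]$, decrease linearly to $0$ at $2w$, and vanish afterwards. Put $\nu=\theta+(1-\int\theta)\,r$ and
$$f(x)=(1-\omega)\prod_j\varphi(x_j)+\omega\prod_j\nu(x_j),\qquad\omega=\beta_0^2/4.$$
Both $\varphi$ and $\nu$ are densities equal to $e^{-t}$ on $[0,w]$. Hence
$$F(B_a)=e^{-\sum_ja_j}\qquad\text{for }a\in[0,w]^d. \tag{3.2}$$
Given $X_j=t\le w$, the law of the other coordinates does not depend on $t$. They all lie in $D$ with probability at least $c$, because $dw\le C$.

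**The response.** Multiply $r$ by the trapezoid that vanishes off $D$ and equals $1$ on $[4w,1-2w]$, and normalize to a density $r_0$. Then $r_0\le(1+Cw)r$ and $\mathrm{Lip}(r_0)\le C/w$.

A *potential* is a function on $[0,w]^d$ which, up to a constant, has the form
$$V(a)=\sum_j\int_{a_j}^wv_j+\sum_{i<j}\int_{a_i}^w\!\int_{a_j}^wv_{ij}.$$
We put $v_{ji}(t,s)=v_{ij}(s,t)$. The potential is *$M$-admissible*, $M\ge1$, if the $v_j$ and $v_{ij}$ are continuous, are bounded by $M$, vanish when an argument is at least $w$, and satisfy
$$\mathrm{Lip}(v_j)+\sum_{i\ne j}\sup_a\,\mathrm{Lip}\Big(\int_a^wv_{ij}(s,\cdot)\,ds\Big)\le M\quad\text{for all }j. \tag{3.3}$$
Given $V$, define $m$ by
$$\frac{m(x)f(x)}{\kappa}=K\prod_lr(x_l)+\sum_jv_j(x_j)\prod_{l\ne j}r_0(x_l)+\sum_{i<j}v_{ij}(x_i,x_j)\prod_{l\ne i,j}r_0(x_l). \tag{3.4}$$
Finally let $Y=m(X)+\sigma\varepsilon\mathbf 1_E(X)$, where $\varepsilon$ is uniform on $[-\frac12,\frac12]$ and independent of $X$. The number $\sigma\le1$ and the *noise set* $E$ will be specified later.

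**Lemma 3.1** *Given $M$, the constants $K$ and $\kappa\le1$ can be chosen so that (A2)–(A5) and the following hold for every $M$-admissible $V$.*

*(i) Let $a\in[0,2w]^d$ and $T(B_a)\le101du$. Then $\sum_j(a_j\wedge w)\le T(B_a)\le\sum_ja_j$. The* level
$$G_j(a):=F(B_a)\,ave_j(a_j,B_a)/\kappa$$
*equals $-\partial_jV(a\wedge w)$ if $a_j\le w$, and is at least $a_j-w$ otherwise. The upper facets have averages at least $c$, and*
$$\Psi(B_a)=\frac{\kappa\,\Phi(a)}{F(B_a)},\qquad\text{where }\ \Phi(a)=\max\{G_i(a)-G_j(a):i\ne j,\ a_i>0\}.$$

*(ii) Every other box with $T(B)\in\mathcal W$ satisfies $\Psi(B)\ge c\,\rho_\infty(B,B_{a'})$ for all $a'\in[0,w]^d$.*

**Proof.** The terms in (3.4) have disjoint supports. Since $\nu\ge(1-2w)r$ and $dw\le C$, they are bounded by $CKf$, $C|v_j|f$ and $C|v_{ij}|f$, respectively. So (A3) holds once $\kappa$ is small. Condition (A4) is clear.

A large box has mass at least $\beta_0^2/4$ under $\prod\varphi$. This gives (A2). It also shows that $b_l-a_l\ge c$ and $\sum_l(1-b_l+a_l)\le C$, and therefore $\prod_l\int_{a_l}^{b_l}r\ge c$.

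On $[0,w]$, only terms with $j$ among the indices of $v$ contribute to $I_j(\cdot,B)$. By (3.3), this function is $\kappa M$-Lipschitz there, and it vanishes at $w$. For $t>w$,
$$I_j(t,B)/\kappa=Kr(t)\prod_{l\ne j}\int_{a_l}^{b_l}r+r_0(t)\,U,$$
where $U$ does not depend on $t$ and $|U|\le dMw^2\le CMw$. Thus $I_j$ is $C$-Lipschitz on $[0,1]$, and it is $O(w)$ on $[0,2w]$. The function $F_j$ is $C/w$-Lipschitz on $[0,2w]$ and $C$-Lipschitz elsewhere. This proves (A5). For large $K$ we also obtain
$$F(B)\,ave_j(t,B)/\kappa\ge2M(t-w)\qquad(t>w). \tag{3.5}$$

The bounds on $T(B_a)$ follow from (3.2) and from $\nu(t)\le\varphi(t)=e^{-t}$ on $[0,2w]$. If $a_j\le w$, then $F_j(a_j,B_a)=F(B_a)$. If also $a\in[0,2w]^d$, then $I_j(a_j,B_a)=-\kappa\,\partial_jV(a\wedge w)$. The rest of (i) follows from (3.5), since the lower facets have averages $O(w)$.

In (ii) we still have $\sum_j(a_j\wedge w)\le T(B)<dw$. So some lower facet has depth less than $w$, and its average is $O(w)$. If some $b_i<1$, then (3.5) gives $\Psi(B)\ge c$. Otherwise $e:=\max_ia_i-w>w$. The shallow facet then has average at most $\kappa Mw/F(B)$, and (3.5) gives $\Psi(B)\ge\kappa Me$. Since $\rho_\infty(B,B_{a'})\le2e$, the assertion follows. □

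**Lemma 3.2** *Suppose that, whenever $a\in[0,2w]^d$ and $T=T(B_a)$ and $T'$ belong to $\mathcal W$, there is $a^*\in[0,w]^d$ with $\sum_ja_j^*=T'$, with all levels equal, and with*
$$\|a-a^*\|_\infty\le C\big(\Phi(a)_++|T-T'|/d\big). \tag{3.6}$$
*Then the distribution belongs to $\mathcal P_d$, and every member of $\mathcal N(\beta_0)$ is a box $B_{a^*}$ of this kind.*

**Proof.** We have $B_{a^*}\in\mathcal N(e^{-T'})$. Taking $T'=T$ and using Lemma 3.1 gives (A6) and the last assertion. Taking $B_a\in\mathcal N(\beta_0)$ gives (A1). □

Put $k=\lfloor d/1000\rfloor$. In both examples below, all but at most $3k+1$ coordinates belong to a *reservoir* $J$, whose role is to absorb mass. We use two facts about it.

**(R1)** Let $a\in[0,2w]^d$. If $T(B_a)\le101du$, then at least $cd$ reservoir depths are at most $150u$. If $T(B_a)\in\mathcal W$, then also at least $cd$ of them are at least $50u$. Both statements follow from the bounds on $T$ in Lemma 3.1.

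**(R2)** Suppose the reservoir depths lie in an interval $[z_0,z_1]$ with $[u,200u]\subset[z_0,z_1]\subset[0,w]$, and all other depths lie in $[0,w]$. Then the reservoir depths can be changed within $[z_0,z_1]$ so that the total depth becomes any given $T'\in\mathcal W$. No depth moves by more than $C/d$ times the change in the total. Indeed, the required reservoir mean lies in $[95u,105u]$, so it suffices to move the vector of reservoir depths linearly towards the constant vector $z_0$ or $z_1$.

## 4 Lower bounds

**Theorem 4.1** *For every $\beta_0\in(0,1)$ there are positive constants $c_0,C_0,c_*,c,d_0,n_0$ with the following property. Under (3.1), there is $P\in\mathcal P_d(c_0,C_0)$ for which the algorithm of Section 2 satisfies*
$$P\Big(\Delta(\widehat B)\ge c\min\Big\{1,\Big(\frac{d^4}{nL^4}\Big)^{1/3}\Big\}\Big)\ge c.$$

**Theorem 4.2** *If in addition $d\ge L^2$ and $\alpha\ge L^2(nd)^{-1/3}$, then there is $P\in\mathcal P_d(c_0,C_0)$ with*
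$$P\Big(\Delta(\widehat B)\ge c\min\Big\{1,\ d\alpha+\Big(\frac{d^3}{n\alpha}\Big)^{1/2}\Big\}\Big)\ge c.$$

**Remarks.** (i) By (1.1), a suitable $\alpha$ gives consistency if $d^4L/n\to0$. By Theorem 4.1, no $\alpha$ in (3.1) does so uniformly over $\mathcal P_d$ if $d\ge n^{1/4}L$.

(ii) In the range of Theorem 4.2, the conclusion of (1.1) fails whenever $d\alpha\to0$ and $\alpha=o((d/n)^{1/3})$.

(iii) The proof of (1.1) uses an outer strip at each facet that is not on the boundary of the cube. In the main construction, Proposition 4.2, all these strips exist throughout jittering. That result therefore does not depend on how one treats facets with fewer than $q$ observations beyond them.

The theorems follow from two propositions, both under (3.1).

**Proposition 4.1** *There is $P\in\mathcal P_d$ under which $\Delta(\widehat B)\ge c\min\{1,\ d\alpha+d(n\alpha)^{-1/2}\}$ with probability at least $c$.*

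**Proposition 4.2** *There is a constant $C_1\ge1$ with the following property. If*
$$C_1\alpha\le\delta\le\frac1{C_1d},\qquad1\le n\alpha\delta^2\le\frac d{C_1},\qquad\delta\le\frac{d\alpha}L,\qquad n\alpha^2\ge L^4,\qquad d\ge L^2, \tag{4.1}$$
*then there is $P\in\mathcal P_d$ under which $\Delta(\widehat B)\ge c\,d\delta$ with probability at least $1/2$.*

**Proof of Theorems 4.1 and 4.2.** For the first theorem put $\delta=C_1^{-1}\min\{1/d,(d/(nL^4))^{1/3}\}$. For the second put $\delta=C_1^{-1}\min\{1/d,(d/(n\alpha))^{1/2}\}$. If $\alpha\ge\delta/C_1$ or $n\alpha\delta^2\le1$, then Proposition 4.1 suffices. So assume $1/(n\delta^2)<\alpha<\delta/C_1$. It remains to check (4.1).

In the first case, $n\delta^3\le d/L^4$ and $n\delta^4\le L^{-4}$. Hence $d\ge L^4$, $n\alpha\delta^2\le d/C_1$, $\alpha\ge\delta L^4/d$ and $n\alpha^2\ge1/(n\delta^4)\ge L^4$.

In the second case, $n\alpha\delta^2\le d/C_1$ by definition. Also $nd\alpha^3\ge L^6$, which gives $\delta\le d\alpha/L^3$ and $n\alpha^2\ge L^6$. □

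Both propositions end with the same observation. Suppose that all members of $\mathcal N(\beta_0)$ have depth at least $\delta$ in the coordinates $1,\dots,k$. Suppose also that $\widehat B\supset D^d$, and that $k'$ of these $k$ facets of $\widehat B$ have depth $0$. Then $\widehat B\setminus B^*$ contains $k'$ disjoint sets of the form $\{x_j<\delta,\ x_l\in D\text{ for }l\ne j\}$. Hence
$$\Delta(\widehat B)\ge c\,k'\delta. \tag{4.2}$$

### 4.1 Coarse and fine peeling

**Proof of Proposition 4.1.** Let $\delta=c_1\min\{1/d,\max(\alpha,(n\alpha)^{-1/2})\}$ with $c_1$ small. For $j\le k$, put $v_j(t)=\min(t-\delta,w-t)$ on $[0,w]$. Let all other $v_j$ and all $v_{ij}$ vanish, and let $J=\{k+1,\dots,d\}$. Take $\sigma=1$ and $E=\bigcup_{j\le k}E_j$, where
$$E_j=\{x_j\le w,\ x_l\in D\text{ for }l\ne j\}.$$

Reservoir levels are zero up to depth $w$ and positive beyond. By (R1), $\Phi(a)\ge|G_j(a)|$ for every $j$, since no level is positive at depth $0$. So $a_j$ is within $\Phi(a)$ of $\{\delta,w\}$ for $j\le k$, and within $\Phi(a)$ of $[0,w]$ for $j\in J$. Projecting onto these sets and using (R2) gives (3.6). Thus $P\in\mathcal P_d$, and stationary boxes have depth at least $\delta$ in the first $k$ coordinates.

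By Lemma 5.1 and Chernoff's bound, the following hold with probability $1-o(1)$.

- $\sup_B|F_n(B)-F(B)|=o(1)$, where $F_n$ is the empirical distribution of the $X_i$.
- Every slab with $x_j$ in an interval of length $w/4$ and all other coordinates in $D$ holds more than $q_1:=\lceil\alpha n\rceil$ observations.
- For each $j$, there are observations with $x_j\in(3w/2,2w)$ and with $x_j\in(1-w/2,1)$ whose other coordinates lie in $D$. Call them *blockers*.

We claim that no blocker is ever removed. As long as this holds, the box contains $D^d$, and inner strips have width at most $w/4$. Since $\sum_j(a_j\wedge w)\le T(B)\le101du$, many reservoir facets have depth at most $150u$. Their inner strips contain only zero responses. So every removed strip has sum at most $0$.

A strip that removes a blocker would lie in $\{w<x_j<3w\}$ or in $\{x_j>1-w\}$. There $Y\ge0$, and the blocker has $Y>0$. This proves the claim. In particular, observations in $E_j$ can be removed only by the $j$-th lower facet.

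Fix $j\le k$ and put $q_0=\lceil\alpha\beta_0n/2\rceil$, so that always $q_0\le q\le q_1$. Let $z_0$ be the number of members of $E_j$ among the $q_0$ observations with smallest $x_j$. While $a_j=0$, the inner strip at this facet consists of zero responses and of the first $z$ observations of $E_j$ in the order of $x_j$, for some $z\in[z_0,q_1]$.

An observation with $x_j\le w$ belongs to $E_j$ with probability at least $c$, whatever the value of $x_j$. Hence $z_0\ge cq_1$ with probability at least $c$. Given such a design, the noise sums for all $z\in[z_0,q_1]$ exceed $c\sqrt{q_1}$ with probability at least $c$. For large $z_0$ this is Donsker's theorem, and for bounded $z_0$ one can require all summands to exceed $1/4$.

The contribution of $m$ to these sums is at least $-C\delta q_1$. If $\delta\le c_1(n\alpha)^{-1/2}$ and $c_1$ is small, all the sums are therefore positive.

Otherwise $\delta=c_1\alpha$ and $\alpha>n^{-1/3}$. With probability $1-o(1)$, the strip then always includes all observations of $E_j$ with $x_j\le\beta_0\alpha/4$. The sum of $m$ over these has mean at least $cn\alpha^2$ and variance $O(n\alpha^3)$, and the remaining observations have $m\ge0$. So the contribution of $m$ is nonnegative with probability $1-o(1)$.

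Thus each of the first $k$ lower facets never moves with probability at least $c$. It follows that, with probability at least $c/2$, at least $ck/2$ of them never move. Now apply (4.2). □

### 4.2 Overfitting by peeling + jittering

**Proof of Proposition 4.2.** We use two constants, $K_1$ and $K_2$. They are chosen first, then $M,K,\kappa$, and then $C_1$ and the constants in (3.1). Put
$$R=\lceil K_1^2n\delta^2/d^2\rceil,\qquad\sigma=\kappa K_1\delta\sqrt n/(d\sqrt R)\le\kappa.$$
By (4.1) we may assume that $6Rh\le u$, and that $h/\delta$ and $K_2\delta/u$ are as small as we wish.

**Step 1. The model.** The coordinates $1,\dots,k$ form the *chain*, and coordinate $1$ is its *head*. One further coordinate is the *guard*. Then come $k$ pairs, each consisting of a *scout* and a *counter*. The remaining coordinates form the reservoir $J$. Let $H$ be the union of chain and reservoir.

*Reservoir and chain.* Let $\chi$ equal $1$ on $[0,300u]$ and fall linearly to $0$ at $w$. Let $W$ vanish on $[0,200u]$ and be the tent of height $100u$ on $[200u,w]$. Let $\gamma$ be the tent of height $1$ on $[3u,5u]$, and put $\Gamma(t)=u^{-1}\int_0^t\gamma$. With $a_g$ denoting the depth of the guard, define
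$$\Lambda(a)=3u-\frac1d\sum_{j\in H}\int_0^{a_j}\chi,\qquad\psi(t)=(1-t/\delta)_+,$$
$$p_0=K_2\delta\,\Gamma(a_g),\qquad p_i=\tfrac\delta2\psi(a_i)^2\ \ (1\le i\le k),\qquad p_{k+1}=\tfrac\delta2.$$
The levels will be
$$G_j=\Lambda\chi(a_j)+W(a_j)-(u-a_j)_+\qquad(j\in J),$$
$$G_i=\Lambda\chi(a_i)+W(a_i)+\psi(a_i)\big(p_{i-1}+p_{i+1}-\tfrac34\delta\big)\qquad(i\le k),$$
$$G_g=g_0(a_g)-K_2\delta\,p_1\gamma(a_g)/u.$$
Here $g_0$ is piecewise linear with nodes $(0,-200u)$, $(u,-50u)$, $(6u,-50u)$, $(7u,10u)$ and $(w,0)$.

*Scouts and counters.* Call $[u+zh,u+(z+1)h]$ *cell $z$*, and call $z\bmod3$ its *type*. A *period* consists of three consecutive cells of types $0,1,2$. The *zone* of a scout consists of the first $2R$ periods and ends at $t_1=u+6Rh$. The zone of a counter consists of the first $R$ periods and ends at $t_2=u+3Rh$.

Define $\lambda_1$ on the scout's zone and $\lambda_2$ on the counter's zone as follows. On each cell of type $1$ or $2$, the function is a tent supported on the middle half of the cell, with integral $h$ or $-h$, respectively. It vanishes everywhere else. For $i=1,2$ and $t\le5u$, let
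$$g_i(t)=-200\,(u-\tfrac h2-t)_+-\min\{u,\ 200\,(t-t_i-\tfrac h2)_+\}.$$
Continue $g_1$ linearly through $(6u,-200u)$, $(7u,10u)$, $(w,0)$. Continue $g_2$ linearly through $(7u,10u)$, $(w,0)$. A scout at depth $s$ and its counter at depth $t$ will have the levels
$$G_{\rm sc}=g_1(s)+10u\,\gamma(s)\Gamma(t)-2h|\lambda_1(s)|+4\lambda_1(s)\int_t^w\lambda_2,$$
$$G_{\rm co}=g_2(t)-10u\,\gamma(t)(1-\Gamma(s))+h\lambda_2(t)+4\lambda_2(t)\int_s^w\lambda_1.$$
The term $10u\,\gamma(s)\Gamma(t)$ is a gate near $s=4u$, which the counter closes by reaching depth $5u$.

*The potential.* All these levels are of the form $-\partial_jV$. Indeed, take $V$ to be
$$\frac d2\Lambda^2+\sum_{i=0}^kp_ip_{i+1}+\sum_{\rm pairs}\Big[10u^2(1-\Gamma(s))\Gamma(t)+4\int_s^w\lambda_1\int_t^w\lambda_2\Big],$$
plus the evident functions of single coordinates. Each $v_{ij}$ is a sum of products of two functions of one variable. In each product, the partial integrals of one factor times the Lipschitz constant of the other are bounded. For instance, $|\int_s^w\lambda_1|\le h$ and $\mathrm{Lip}(\lambda_2)\le C/h$. Each coordinate occurs in at most two such products, apart from those in $\frac d2\Lambda^2$, which carry a factor $1/d$. So $V$ is $M$-admissible, with $M$ depending only on $K_2$ and $\beta_0$.

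*The noise.* For $1\le i\le k$ and $0\le\ell\le2R-2$, let $E_{i\ell}$ be the set on which $x_1\le h/2$, the $i$-th scout coordinate lies in the middle half of cell $3\ell$, and all other coordinates lie in $D$. Let $E$ be the union of these sets.

**Step 2. The stationary boxes.** We verify (3.6). Let $a\in[0,2w]^d$ and $T=T(B_a)\in\mathcal W$. Since $\int_0^{t\wedge w}\chi\ge7t/16$ for $t\le2w$, we have $\Lambda\le-35u$. By (R1), several reservoir facets have level at most $\Lambda$, and several of positive depth have level at least $\Lambda$. Therefore
$$\Phi\ge\Lambda-G_j\ \text{ for all }j,\qquad\Phi\ge G_j-\Lambda\ \text{ if }a_j>0. \tag{4.3}$$

Suppose first that $\Phi<u/100$. Then (4.3) forces $a_j\le200u+\Phi$ for $j\in H$. It forces $a_j\le7u$ for $j\notin H$, because these levels are nonnegative beyond $7u$. Hence $T=\sum_ja_j$ and
$$\Lambda=3u-\frac1d\Big(T-\sum_{j\notin H}a_j\Big)\in[-99u,-95u]. \tag{4.4}$$

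For $j\notin H$, the level at depth $0$ is below $-190u$. So $a_j>0$ and $|G_j-\Lambda|\le\Phi$. A level in $[-100u,-94u]$ occurs only on the first linear piece of $g_0$, $g_1$ or $g_2$, or on one of the two pieces of $g_1$ that meet at $6u$. At such points all other terms of $G_j$ vanish, and the slope is at least $150$ in absolute value. Let $\zeta_j$ be the inverse of the piece containing $a_j$. By the contraction principle, the equation
$$\Lambda'=3u-\frac1d\Big(T'-\sum_{j\notin H}\zeta_j(\Lambda')\Big)$$
has a solution in $[-99u,-95u]$. Comparison with (4.4) gives $|\Lambda'-\Lambda|\le2(\Phi+|T-T'|/d)$. Put $a_j^*=\zeta_j(\Lambda')$ for $j\notin H$.

The guard has depth less than $u$, so $p_0=0$. If some $\psi(a_i)>1/2$, consider the first such $i$. Then $p_{i-1}\le\delta/8$ and $p_{i+1}\le\delta/2$, so $\Lambda-G_i\ge\delta/16$. If there is no such $i$, the same estimate gives $\Lambda-G_i\ge(\delta-a_i)/8$ whenever $a_i<\delta$. In both cases, (4.3) yields
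$$a_i\ge\delta-16\Phi\qquad(i\le k). \tag{4.5}$$
It also yields $a_j\ge u-\Phi$ for $j\in J$.

Project the chain depths onto $[\delta,200u]$ and the reservoir depths onto $[u,200u]$. Then use (R2) to make the total depth equal to $T'$. At the resulting point $a^*$ all levels equal $\Lambda'$, and (3.6) holds.

If $\Phi\ge u/100$, run the same construction with the first linear pieces. Then (3.6) is trivial, since $\|a-a^*\|_\infty\le2w$.

Thus $P\in\mathcal P_d$. By (4.5), every stationary box has all chain depths at least $\delta$. In view of (4.2), it remains to show that the algorithm never moves a chain facet or an upper facet, and that all depths stay below $w$.

**Step 3. The signal in a strip.** Call $B_a$ *tame* if $a\in[0,250u]^d$ and $T(B_a)\le101du$. The *score* of a strip is its sum of responses divided by $\kappa nh$. We work on the event of probability $1-o(1)$ on which the following applications of Lemma 5.1 are valid. Put
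$$\eta=h+\big(dL/(nh)\big)^{1/2}.$$
By (4.1), $\eta=o(1)$ and $u\eta=o(\delta)$.

In a tame box, inner strips at upper facets have width $O(h)$, contain no noise, and have score at least $c$.

Now consider an inner or outer strip at the $j$-th lower facet, and let $U$ be its projection on the $j$-th axis. By (3.2) and Lemma 5.1, $|U|=h(1+O(\eta))$. The contribution of $m$ to the score is $h^{-1}\int_UG_j$, the integral being over the $j$-th depth, plus an error. We claim that this error is
$$\begin{cases}o(u)&\text{for all }j,\\ o(\delta)&\text{for }j\in H,\\ o(h)&\text{for a scout or counter with }U\subset[0,3u].\end{cases} \tag{4.6}$$

To see this, note that on the strip only terms of (3.4) with $j$ among the indices of $v$ are nonzero. Those coming from $\Lambda^2$, $W$ and $(u-a_j)_+$ occur only for $j\in H$, and they contribute $O(u)$ to $m$. By Lemma 5.1 with $v=d$, they cause an error $O(u\eta)$.

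The other terms involve at most two coordinates besides $j$, and they vanish unless all remaining coordinates lie in $D$. So Lemma 5.1 applies to them with $v\le3$. Their second moment over the strip is at most $Ch\tau$, where $\tau=u$, $\tau=\delta$ and $\tau=u^2+Rh$ in the three cases of (4.6). The resulting error is
$$O\Big(\big(\tau L/(nh)\big)^{1/2}+L/(nh)\Big).$$
The first two cases follow from $nh^2\ge L^4$ and $h\le\delta\le u$. For the third we also use
$$u\Big(\frac L{nh}\Big)^{1/2}\le u\delta\sqrt L\le\frac{Ch}{\sqrt L},\qquad\Big(\frac{RL}n\Big)^{1/2}\le C\sqrt L\Big(\frac\delta d+\frac1{\sqrt n}\Big)=o(h).$$

**Step 4. The noise in a strip.** With probability $1-o(1)$, each $E_{i\ell}$ holds of order $nh^2$ observations. Condition on such a design. Let $\xi_{i\ell}$ be the total noise in $E_{i\ell}$. These variables are independent, continuous and symmetric. Their standard deviations and the means $E\xi_{i\ell}^+$ are of order $\varsigma=\sigma h\sqrt n$. Note that $k\varsigma\sqrt R\asymp K_1\delta\cdot\kappa nh$.

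Call scout $i$ *marked* if at least $R$ of its $2R-1$ variables $\xi_{i\ell}$ are positive. Put $Z_i=\mathbf 1\{i\text{ is marked}\}\sum_\ell\xi_{i\ell}$. A variable affects the mark only if the other $2R-2$ signs are tied. Hence
$$EZ_i=\binom{2R-2}{R-1}4^{-(R-1)}\sum_\ell E\xi_{i\ell}^+\ge c\,\varsigma\sqrt R,\qquad\mathrm{Var}\,Z_i\le C\varsigma^2R.$$
Choose $K_1$ large. The following then hold together with probability at least $3/4$.

**(N1)** $\sum_iZ_i\ge2\delta\cdot\kappa nh$.

**(N2)** In every tame box with $a_1=0$, the noise contributes at most $CK_1\delta$ in absolute value to the score of the head.

**(N3)** The noise contributes $o(h)$ to the score of every strip at a scout.

Statement (N1) follows from Chebyshev's inequality, since $k\to\infty$. For (N2), note that the head's strip contains all noisy observations in the box. For scout $i$, these form a tail of its noisy observations in the order of the scout coordinate. By Doob's inequality, the largest absolute tail sum has mean at most $C\varsigma\sqrt R$. Now sum over $i$ and use Markov's inequality. Statement (N3) follows from Hoeffding's inequality, since $\varsigma\sqrt L=o(\kappa nh^2)$.

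Strips at other facets of a tame box contain no noise. The constant in (N2) depends only on the design, so we can choose $K_2$ with $(K_2-\frac14)/2-CK_1\ge1$.

The rest of the proof is deterministic. By Steps 3 and 4, while $a_1=0$,
$$\text{every strip at a lower facet }j\text{ has score within }u/10\text{ of }G_j(a). \tag{4.7}$$
In a swap, $a$ may be taken to be the vector of depths before the enlargement, because moving one facet changes each level by $O(h)$.

**Step 5. Facets that cannot move inward.** We show, by induction along the run, that all boxes are tame and that all chain depths are $0$. The bound on $T$ holds because $\sup_B|F_n(B)-F(B)|=o(1)$. For the same reason, $T\in\mathcal W$ at the end of peeling and throughout jittering.

In peeling, the removed strip has the smallest score. In a best swap, it has the smallest score in the enlarged box among all facets but one. By (R1), its score is therefore at most $\Lambda+o(\delta)$. In particular,
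$$\text{a lower facet moves inward only if }G_j\le\Lambda+u/5. \tag{4.8}$$
Since $\Lambda\le3u$, upper facets never move, reservoir facets never pass $201u$, and facets outside $H$ never pass $7u$.

While all chain depths are $0$, we have $\psi\ge1/2$ on the chain's strips. The facets $2,\dots,k$ then have scores at least $\Lambda+\delta/8-o(\delta)$, and they cannot move. The head has level $\Lambda+\psi\cdot(p_0-\delta/4)$ on its strip. Its score is at least $\Lambda+\delta/2$, so that it cannot move, in each of the following situations.

**(H1)** The guard has depth at least $5u$. This follows from (N2) and the choice of $K_2$.

**(H2)** All marked scouts have depth less than $u$, and all unmarked scouts have depth more than $2u$. The total noise in the head's strip is then exactly $\sum_iZ_i$, and (N1) applies.

**Step 6. Peeling.** Let $t^*$ be the first step that peels a reservoir facet of depth at least $u$. Up to this step, $\Lambda\ge1.9u$. While $a_g<5u$, the guard has level at most $-50u$, so by (4.7) its strip is lower than the head's. Afterwards (H1) applies. Thus the head is never peeled before $t^*$. The step $t^*$ does occur, since before it the total depth is less than $2du$.

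At step $t^*$, (4.7) shows that every lower facet has level at least $\Lambda-u/5\ge1.7u$. Hence the guard is beyond $6u$, every counter is beyond $5u$, every scout is beyond $3u$, and every reservoir depth is at least $0.8u$. By (H1), the head stays in place for the rest of peeling.

We now follow one pair. Whenever one of its two facets is peeled, it is the one with the smaller score. By Lemma 5.2, their depths are always within $o(h)$ of the lattice $h\mathbb Z$. So their strips coincide with lattice intervals up to $o(h)$.

A facet that has not yet reached its zone has score at most $-20h$. The first of the two to reach $u$ has score $o(h)$ there, and so it waits for the other. When both are in their zones, (4.6) and (N3) give the following scores. Each entry is (scout, counter), in units of $h$ and up to $o(1)$.

| | scout type 0 | scout type 1 | scout type 2 |
|---|---|---|---|
| **counter type 0** | $(0,\ 0)$ | $(-2,\ 0)$ | $(-2,\ 0)$ |
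| **counter type 1** | $(0,\ 1)$ | $(-2,\ 1)$ | $(-2,\ -3)$ |
| **counter type 2** | $(0,\ -1)$ | $(-6,\ -1)$ | $(2,\ 3)$ |

Here we used that the integral of $\lambda_i$ from the start of a cell to $w$ is $0$, $0$ or $-h$ for types $0$, $1$ and $2$.

The apparent tie in the first entry is resolved exactly. The function $m$ vanishes whenever a scout or counter coordinate lies within $h/4$ of a cell of type $0$ in its zone. So the counter's strip has sum exactly $0$. In cell $3\ell$ with $\ell\le2R-2$, the strip of scout $i$ has sum exactly $\xi_{i\ell}$.

Write states as (scout type, counter type). If $\xi_{i\ell}<0$, the pair follows the path
$$(0,0)\to(1,0)\to(2,0)\to(0,0).$$
If $\xi_{i\ell}>0$, it follows the path
$$(0,0)\to(0,1)\to(1,1)\to(2,1)\to(2,2)\to(0,2)\to(0,0).$$
In both cases the scout advances by one period. The counter advances by one period if and only if $\xi_{i\ell}>0$.

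*A marked scout.* The counter leaves its zone while the scout is at the start of one of its periods, with score $o(h)$. Until it reaches $5u$, the counter has score at most $-20h$. So it gets there before the scout moves again, and the gate is closed. From then on, the scout's level on $[3.9u,4u]$ is at least $7u$. By (4.8), the scout ends peeling at a depth below $4u$.

*An unmarked scout.* The counter completes at most $R-1$ periods during the first $2R-1$ periods of the scout. However the tie in the last period is broken, the scout leaves its zone first, with the counter in a cell of type $0$ or $2$. The counter then has score at least $-2h$, and $\Gamma(t)=0$. The scout has score at most $-20h$ until it reaches $6u$, so it gets there before the counter moves again.

Since all counters are beyond $5u$ at step $t^*$, one of these two courses has been completed for every pair by then.

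**Step 7. Jittering.** Now (4.4) holds, so $\Lambda\in[-99u,-95u]$. Any facet of depth at least $u/3$ has an outer strip. If facet $i$ is moved outward, then
$$G_i\ge G_{i'}-u/2\qquad\text{for every }i'\text{ with }a_{i'}\ge u/3. \tag{4.9}$$
Indeed, let $j$ be the facet moved inward in the same swap. If $i'\ne j$, compare with the swap that uses $i'$ and $j$, and apply (4.7). If $i'=j$, use (4.7) and the fact that the gain is positive.

Taking for $i'$ a reservoir facet of depth at least $50u$ gives $G_i\ge\Lambda-u/2$. This has two consequences. First, all lower facets outside the chain keep depth at least $u/3$, which justifies Remark (iii). Second, an unmarked scout never moves outward from $[5.9u,6.1u]$, where its level is below $-170u$. So it stays at depth at least $5.9u$.

A marked scout has level at least $-21u$ on $[0.9u,4u]$, wherever its counter is. By (4.8), it never moves inward from this interval. Thus it never passes $4u$. Once its depth has fallen below $0.9u$, it remains below $u$ forever.

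The guard has level at most $-50u$ on $[0,6u]$. By (4.9), it can move outward from this interval only when all marked scouts have depth below $0.9u$. Before the first such move, (H1) holds. From that move on, (H2) holds. Both statements include the enlarged boxes. So the head never moves, and the induction is complete.

All $k$ chain facets of $\widehat B$ therefore have depth $0$, and (4.2) gives $\Delta(\widehat B)\ge c\,d\delta$. The events used have joint probability at least $3/4-o(1)$. □

## 5 Appendix

The first lemma is a standard deviation bound. It is stated for the design of Section 3.1.

**Lemma 5.1** *Let $|g|\le b$ be a fixed function, and fix $v\ge1$ of the coordinates. With probability at least $1-n^{-3}$,*
$$\Big|\int_Ag\,d(F_n-F)\Big|\le C\Big(\frac{vL}n\int_Ag^2\,dF\Big)^{1/2}+C\,\frac{b\,vL}n$$
*for all sets $A$ that are boxes, or differences of two nested boxes, constraining only these coordinates.*

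**Proof.** There are at most $n^{Cv}$ such sets with endpoints on a grid of mesh $n^{-2}$. Every $A$ lies between two of them whose difference has $F$-measure at most $Cv/n^2$. Apply Bernstein's inequality and a union bound to the grid sets and to these differences. □

The second lemma shows that errors in the widths of the strips do not accumulate, however the steps of different facets are interleaved.

**Lemma 5.2** *Assume (4.1), and let the conclusion of Lemma 5.1 hold for $g=1$ and $v=d$. As long as the peeling boxes are tame, a lower facet that has been peeled $z\le9u/h$ times has depth $zh+o(h)$.*

**Proof.** Let the $i$-th strip removed at this facet be $S_i=U_i\times Q_i$, taken from the box $B^{(i)}$. The intervals $U_i$ are consecutive and have length at most $2h$. The cross-sections $Q_i$ decrease.

By (3.2), $F(S_i)=F(B^{(i)})(1-e^{-|U_i|})$. Also $F_n(S_i)=\alpha F_n(B^{(i)})+O(1/n)$. Hence
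$$|U_i|=h+\frac{y_i}{1-\alpha}+O(y_i^2),\qquad y_i=\frac{\alpha(F_n-F)(B^{(i)})-(F_n-F)(S_i)+O(1/n)}{F(B^{(i)})}.$$
By Lemma 5.1, $y_i^2=O(dhL/n)$. When we sum over $i\le z$, the quadratic terms, the terms $\alpha(F_n-F)(B^{(i)})$ and the rounding terms contribute
$$O\big(L/n+(L/n)^{1/2}+u/(nh)\big)=o(h).$$
The weights $1/F(B^{(i)})$ are monotone and bounded. By summation by parts, it therefore suffices to show that $(F_n-F)(S_1\cup\dots\cup S_z)=o(h)$ uniformly in $z$.

For a block of indices $[i_1,i_2]$, put
$$A(i_1,i_2)=\bigcup_{i_1\le i\le i_2}U_i\times(Q_i\setminus Q_{i_2}).$$
The union of the strips consists of $A(1,z)$ and of the box $(U_1\cup\dots\cup U_z)\times Q_z$, which has mass $O(u)$. If $i_0$ is the midpoint of a block, then $A(i_1,i_2)$ is the disjoint union of $A(i_1,i_0)$, $A(i_0+1,i_2)$ and
$$(U_{i_1}\cup\dots\cup U_{i_0})\times(Q_{i_0}\setminus Q_{i_2}).$$
The last set is a difference of nested boxes. Iterate this splitting until all blocks are singletons, for which $A$ is empty.

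Generation $l$ produces at most $2^l$ such differences. Their intervals have length $O(2^{-l}u)$, and their cross-sections are disjoint. So their total mass is $O(2^{-l}u)$. By Lemma 5.1 and the Cauchy–Schwarz inequality, generation $l$ contributes at most
$$C\big(2^l\cdot2^{-l}u\cdot dL/n\big)^{1/2}+C\,2^l\,dL/n\le C(L/n)^{1/2}+C\,2^l\,dL/n.$$
There are $O(L)$ generations, and $\sum_l2^l=O(u/h)$. The total is $O\big(L^{3/2}n^{-1/2}+L/(nh)\big)$, which is $o(h)$ because $nh^2\ge L^4$. □

## References

[1] Amir, I., Koren, T. and Livni, R. (2021) SGD generalizes better than GD (and regularization doesn't help). arXiv:2102.01117.

[2] Blum, A. and Hardt, M. (2015) The Ladder: a reliable leaderboard for machine learning competitions. *Proc. 32nd International Conference on Machine Learning.*

[3] Carmon, Y., Duchi, J. C., Hinder, O. and Sidford, A. (2020) Lower bounds for finding stationary points I. *Math. Program.* **184** 71–120.

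[4] Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015) Preserving statistical validity in adaptive data analysis. *Proc. 47th ACM Symposium on Theory of Computing.*

[5] Friedman, J. H. and Fisher, N. I. (1999) Bump hunting in high-dimensional data. *Statist. Comput.* **9** 123–143.

[6] Livni, R. (2024) The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931.

[7] Polonik, W. and Wang, Z. (2010) PRIM analysis. *J. Multivariate Anal.* **101** 525–540. Numbering follows the manuscript of July 31, 2009.

[8] Schliserman, M., Sherman, U. and Koren, T. (2024) The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058.
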